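# Deterministic Universal Codes for Classical-Quantum Interference Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirche, Morgan and Wilde showed that polar codes tailored to a given classical-quantum interference channel achieve its Han–Kobayashi region asymptotically. We remove the tailoring and bound the blocklength. Fix any number of senders with finite alphabets, an input distribution, and target rates. We give explicit deterministic codes, with polynomial-time encoders and no shared randomness, that come within $\epsilon$ of these rates. Every receiver whose mutual informations support the rates can decode them with average error at most $\delta$. Each receiver must know its own channel, but the code and its length do not depend on the channel, the number of receivers, or the output dimension. A first construction uses Arıkan's transform and single-user successive cancellation measurements, and has length $\tilde O(\epsilon^{-30}\log(1/\delta))$. A second uses measurements that depend on several codebooks, and has length $O(\epsilon^{-2}\log(1/\delta))$ for $\delta\le\epsilon$, an order that cannot be improved in general. Both achieve the Han–Kobayashi region, and the capacity region of every compound multiple access channel with an informed receiver. We do not claim decoding circuits of size polynomial in $1/\epsilon$.

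## I. Introduction

A receiver in a quantum network has to learn several messages from one quantum system, and the measurements suited to the different messages need not commute. For this reason, the coding theorems of classical network information theory have been slow to reach the quantum setting.

The Han–Kobayashi region [2] of the interference channel is the standard example. Its classical-quantum (cq) version was conjectured in [3] and proved by Sen [4], who later constructed a simultaneous decoder for any number of senders [5]. Wilde has recently given a simpler treatment with better constants [6]. These results use random codebooks. They give good finite-length bounds for each channel, but do not exhibit a code.

Hirche, Morgan and Wilde [1] reached the same region with polar codes [7], [8] and successive cancellation, following the classical scheme of [9]. Their theorem has three limitations.

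- The information sets, and the way they are aligned, are computed from the channel.
- The error analysis, inherited from [8], averages over the frozen bits, so it does not single out a codebook.
- There is no bound on the length needed to come within $\epsilon$ of the region. Even for one sender, the best published bound for general cq polar codes that we know is $(1/\epsilon)^{O(\log(1/\epsilon))}$, due to Hirche and Reeb [10]. Their polynomial bound rests on a conjecture.

Channel-independent codes are known in narrower settings. Hassani and Urbanke [11] constructed them for one sender and classical symmetric channels. Hayashi and Cai [12] proved their existence for the two-sender cq multiple access channel (cq-MAC) in a fixed output dimension, where even the decoder can be made independent of the channel.

In this work we construct one deterministic codebook that serves all receivers at once, in all finite dimensions. It depends only on the input distribution, the rates, the gap $\epsilon$ and the error probability $\delta$. As in [1], each receiver knows its channel, and the error is averaged over messages.

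- **Theorem 1** keeps the features of [1], namely Arıkan's transform and the absence of a simultaneous decoder, and removes all three limitations. The length is polynomial in $1/\epsilon$. At a fixed gap the error is $2^{-N^{1-o(1)}}$ at length $N$, compared with roughly $2^{-N^\beta}$, $\beta<1/2$, in [1].
- **Theorem 2** gives up Arıkan's transform and attains the optimal order of length, $\epsilon^{-2}\log(1/\delta)$, for $\delta\le\epsilon$.

The constants depend on the input distribution and the rates. We do not enlarge the Han–Kobayashi region itself.

Several ideas come from earlier work. The staircase of polar blocks with Reed–Solomon columns is from [11], and staggering codewords so that each receiver can choose its own decoding order is the idea of sliding-window coding [13]. We add a staggering that works for all channels and any number of senders. Our polarization bound adapts the potential method of [14], [15], with the help of channel duality [16]. Sending a seed in a preamble goes back to Ahlswede [17], and treating the seed as part of the message appears in [18].

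The paper is organized as follows. Section II fixes the model, and Section III bounds the speed of polarization. Section IV constructs universal polar codes for the cq-MAC that use a short seed. Section V makes them deterministic, and Section VI gives the codes of optimal length. Section VII treats the compound MAC and the interference channel, and Section VIII concludes.

## II. Preliminaries

### A. Notation and definitions

Alphabets are finite, Hilbert spaces are finite dimensional, and logarithms are to base two. For a vector $g$ we write $g(S)=\sum_{k\in S}g_k$. For a binary-input cq channel $W:x\mapsto\rho_x$, let $I(W)$ be the Holevo information with uniform input, and let

$$F(W)=\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1,\qquad T(W)=\tfrac12\|\rho_0-\rho_1\|_1 .$$

Our $F$ is the square root of the fidelity used in [1]. We rely on the following known facts.

**(F1)** We have $1-F\le T\le\sqrt{1-F^2}$ [19]. The Helstrom measurement, which is projective and optimal, errs with probability $(1-T)/2\le F/2$. Since the conditional entropy is at least the conditional min-entropy [20], $I(W)\le\log(1+T)\le 2T$.

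**(F2)** For projectors $\Pi_i$ and a state $\rho$ [21],

$$1-\operatorname{Tr}(\Pi_t\cdots\Pi_1\rho\,\Pi_1\cdots\Pi_t)\le4\sum_i\operatorname{Tr}(1-\Pi_i)\rho .$$

**(F3)** If two states on $XB$ have trace distance at most $\theta$, their conditional entropies $H(X|B)$ differ by at most $2\theta\log|X|+(1+\theta)h_2(\theta/(1+\theta))$, where $h_2$ is the binary entropy [22].

**(F4)** Let $A,B\ge0$ and $0\le s\le1$, and let $\Pi=\{A\ge B\}$ project onto the nonnegative eigenspace of $A-B$. Then $\operatorname{Tr}(1-\Pi)A+\operatorname{Tr}\Pi B\le\operatorname{Tr}A^{1-s}B^s$ [23].

**(F5)** The field $\mathbb F_{2^r}$ can be constructed in time polynomial in $r$ [24]. In a Reed–Solomon code of length $\nu\le2^r$ and dimension $\kappa$, any $\kappa$ symbols are in bijection with the message, and $\lfloor(\nu-\kappa)/2\rfloor$ errors can be corrected. There is a constant $\tau>0$ such that $t$ bits can be encoded explicitly into $O(t)$ bits so as to correct a fraction $\tau$ of errors [25]. All these codes have polynomial-time encoders and decoders.

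### B. Classical-quantum networks

Let $\mathcal X$ be the product of the senders' alphabets. A *design* consists of:

- a time-sharing variable $Q$, and $K$ *streams* $V_1,\dots,V_K$ with joint distribution $p(q)\prod_kp(v_k|q)$, each owned by one sender;
- for each sender, a map from $Q$ and its own streams to its input letter;
- rates $0\le R_k\le\log|\mathcal V_k|$.

A design does not mention a channel. A *receiver* is a pair $(W,D)$, where $W:x\mapsto\rho_x^B$ is any cq channel on $\mathcal X$ and $D\subseteq\{1,\dots,K\}$ is the set of streams to be decoded. It is *admissible* if

$$R(S)\le I_S:=I(V_S;B\,|\,V_{D\setminus S}\,Q)\qquad\text{for all }S\subseteq D. \tag{1}$$

A code of length $N$ gives stream $k$ a message of $L_k$ bits. Each sender maps the messages of its own streams deterministically to $N$ input letters. Messages are independent and uniform.

**Definition.** A code is *$(\epsilon,\delta)$-universal* for a design if $L_k/N\ge R_k-\epsilon$ for all $k$, and every admissible receiver has a decoder that recovers all messages in $D$ with average error probability at most $\delta$.

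A family of codes for a fixed design is *explicit* if its encoders can be constructed and evaluated deterministically in time polynomial in $N$. For this purpose we assume that the numbers in the design can be rounded efficiently to any precision, as rational numbers can.

We may assume that every $R_k$ is positive. Indeed, a stream of rate zero can be made part of $Q$. This does not decrease $I_S$ for any set $S$ of remaining streams, because the streams are independent given $Q$.

### C. Polar codes for classical-quantum channels

One polarization step turns $W$ into

$$W^-:u\mapsto\tfrac12\sum_v\rho_{u\oplus v}\otimes\rho_v,\qquad W^+:v\mapsto\tfrac12\sum_u|u\rangle\langle u|\otimes\rho_{u\oplus v}\otimes\rho_v .$$

Let $M=2^g$, let $G_M$ be Arıkan's invertible transform, and send $U^MG_M$ through $M$ copies of $W$, with $U^M$ uniform. The synthesized channel $W_M^{(i)}$ has input $U_i$ and output $(B^M,U^{i-1})$. These channels are equivalent to the $M$ channels obtained by $g$ polarization steps. By [8],

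$$I(W^-)+I(W^+)=2I(W),\quad F(W^+)=F(W)^2,\quad F(W^-)\le2F(W)-F(W)^2. \tag{2}$$

The Helstrom measurement of $W_M^{(i)}$ is a projective measurement on $B^M$, selected by the value of $U^{i-1}$. We call it a *polar test*.

## III. Speed of polarization

Classical proofs of fast polarization use the fact that $F(W^-)$ is noticeably larger than $F(W)$. This fails for pure output states, where the two are equal. We therefore follow $F$ and $T$ together.

**Lemma 1.** *We have $T(W^-)=T(W)^2$ and $T(W^+)\le2T(W)-T(W)^2$.*

*Proof.* The two outputs of $W^-$ differ by $\frac12(\rho_0-\rho_1)^{\otimes2}$, which gives the first claim. The second is an instance of duality [16], and we verify it directly. Write $\rho_0=\sigma+\Delta$ and $\rho_1=\sigma-\Delta$. Then $T(W)=\|\Delta\|_1$ and

$$T(W^+)=\tfrac12\sum_\pm\|\Delta\otimes\sigma\pm\sigma\otimes\Delta\|_1 .$$

Let $|\psi_x\rangle$ purify $\rho_x$, and set $|\phi_z\rangle=(|\psi_0\rangle|0\rangle+(-1)^z|\psi_1\rangle|1\rangle)/\sqrt2$. Let $E$ denote all systems other than $B$. Then $\operatorname{Tr}_E|\phi_z\rangle\langle\phi_{z'}|$ equals $\sigma$ if $z=z'$ and $\Delta$ otherwise. By Uhlmann's theorem, the channel $\widetilde W:z\mapsto\phi_z^E$ has $F(\widetilde W)=\|\Delta\|_1=T(W)$.

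The outputs of $\widetilde W^-$ are purified by $|\Phi_u\rangle=2^{-1/2}\sum_v|v\rangle|\phi_{u\oplus v}\rangle|\phi_v\rangle$. With $X$ the bit flip on $|v\rangle$,

$$\operatorname{Tr}_{EE'}|\Phi_0\rangle\langle\Phi_1|=\tfrac12(1\otimes\Delta\otimes\sigma+X\otimes\sigma\otimes\Delta).$$

Taking trace norms gives $F(\widetilde W^-)=T(W^+)$. Now apply (2) to $\widetilde W$. ∎

Call an index $i$ *good* for $W$ if $F(W_M^{(i)})\le M^{-4}$.

**Proposition 1.** *There is an absolute constant $C_0$ such that every binary-input cq channel $W$ has at least $M(I(W)-C_0M^{-1/12})$ good indices, for every $M=2^g$.*

*Proof.* Let $W_g$ be the result of $g$ uniformly random polarization steps. We first show that $\Psi=(FT)^{2/3}$ contracts on average.

Put $a=F+T-FT$ and $w=F-T$, so that $|w|\le a\le1$, and $a>0$ by (F1). By (2) and Lemma 1, the plus step multiplies $FT$ by at most $F(2-T)=a+w$. The minus step multiplies it by at most $T(2-F)=a-w$. All even coefficients of the binomial series of $(1+x)^{2/3}$ after the constant term are negative. Hence

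$$\tfrac12\big[(a+w)^{2/3}+(a-w)^{2/3}\big]\le a^{2/3}-\tfrac19a^{-4/3}w^2\le a^{2/3}-\tfrac19w^2. \tag{3}$$

Let $u=F+T$. Then $a=u-u^2/4+w^2/4$, which increases in $u\le2$, and (F1) gives $u\le\sqrt{2-w^2}$. With $a_0=\sqrt2-\frac12$ we get

$$a\le\sqrt{2-w^2}-\tfrac12+\tfrac12w^2\le a_0+\Big(\tfrac12-\tfrac1{2\sqrt2}\Big)w^2\le a_0+0.15\,w^2 .$$

By concavity, $a^{2/3}\le a_0^{2/3}+0.1\,a_0^{-1/3}w^2$, and $0.1\,a_0^{-1/3}<0.104<1/9$. So (3) is at most $a_0^{2/3}<2^{-0.086}$, and

$$\mathbb E\,\Psi(W_g)\le2^{-0.086g}.$$

To reach very small fidelities we use a second potential, in the manner of [15]. Let $s=1/2000$ and $Y=F^sT^{2/3}$. One step multiplies $Y$ on average by at most $F^s+2^{s-1}$. If $F^s\le1/4$, this factor is below $0.8$. Otherwise the factor is below $2$ and $F>4^{-2000}$, so that $Y\le C\Psi$ for an absolute constant $C$. Therefore

$$\mathbb E\,Y(W_{g+1})\le0.8\,\mathbb E\,Y(W_g)+2C\,2^{-0.086g},$$

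which gives $\mathbb E\,Y(W_g)=O(M^{-0.086})$.

A channel with $F>M^{-4}$ satisfies $I\le2T\le2M^{4s}Y$. By (2),

$$I(W)=\mathbb E\,I(W_g)\le\Pr\{F(W_g)\le M^{-4}\}+O(M^{-0.084}),$$

and $0.084>1/12$. ∎

## IV. Universal polar codes for the cq-MAC

In this section the channel has $K$ inputs $Z_k\in\{0,1\}^m$, and mutual informations refer to independent uniform inputs. Each stream has a short seed, known to the receivers that decode it. The constants in this section are absolute.

**Proposition 2.** *There is a constant $C_1$ with the following property. Let $0<\eta\le1$ and $0\le R_k\le m-\eta$, and let $M\ge C_1(Km/\eta)^{12}$ be a power of two. There are explicit encoders with rates at least $R_k$, seeds of $mM$ bits, and length*

$$N=O(K^3m^4\eta^{-3}M^2\log M)$$

*such that the following holds for every cq channel and every $D$ with*

$$\sum_{k\in S}(R_k+\eta)\le f(S):=I(Z_S;B|Z_{D\setminus S})\qquad(S\subseteq D). \tag{4}$$

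*A receiver that knows the channel and the seeds of the streams in $D$ recovers their messages with error at most $1/M$, averaged over independent uniform seeds. Its only measurements are polar tests of length $M$.*

### A. Decoding orders

The code will have $J$ rows, and stream $k$ will be delayed by $kj$ units in row $j$. A receiver adds offsets $d_k$ of its own choice. In row $j$ it then meets the streams in increasing order of

$$y_k^j=kj+d_k .$$

Call row $j$ *clear* for $k\in D$ if $|y_k^j-y_l^j|\ge1$ for all other $l\in D$. Let $P(k,j)=\{l\in D:y_l^j<y_k^j\}$.

**Lemma 2.** *Under (4), for every $J\ge1$ there are real offsets such that every $k\in D$ satisfies*

$$\sum_{\substack{0\le j<J\\ j\text{ clear for }k}}I(Z_k;B|Z_{P(k,j)})\ge J(R_k+\eta)-2Km .$$

*Proof.* For $k\notin S$,

$$f(S\cup\{k\})-f(S)=I(Z_k;B|Z_{D\setminus(S\cup\{k\})}). \tag{5}$$

This lies in $[0,m]$. By independence and data processing, it does not increase as $S$ grows. So $f$ is monotone and submodular. Let

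$$\mathcal B=\{g\in\mathbb R^D: g(S)\le f(S)\text{ for all }S,\ g(D)=f(D)\}.$$

We use three standard properties of this polytope [26]. It lies in $[0,m]^D$. By (4), it contains a point $g^*$ with $g_k^*\ge R_k+\eta$ for all $k$. Finally, every maximizer of $\sum_ky_kg_k$ over $\mathcal B$ satisfies $g(S)=f(S)$ on each set $S=\{l:y_l>t\}$. The last property holds because the greedy vertex makes all these constraints tight at once.

Consider the linear program

$$\text{maximize }\sum_{j,k}kj\,g_k^j\quad\text{over }g^0,\dots,g^{J-1}\in\mathcal B\text{ with }\sum_jg^j=Jg^* .$$

It is feasible and bounded. Take an optimal solution, and let $d$ be the Lagrange multiplier of the last constraint. By duality, each $g^j$ maximizes $\sum_k(kj+d_k)g_k$ over $\mathcal B$.

If row $j$ is clear for $k$, no other coordinate of $y^j$ equals $y_k^j$. Tightness and (5) then give $g_k^j=I(Z_k;B|Z_{P(k,j)})$. For $l\ne k$, at most two integers $j$ satisfy $|(k-l)j+d_k-d_l|<1$. So fewer than $2K$ rows are not clear for $k$, and each contributes at most $m$ to $\sum_jg_k^j=Jg_k^*$. ∎

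### B. Encoding

Set

$$A=mM,\quad J=\lceil8Km/\eta\rceil,\quad\Gamma=\lceil2m/\eta\rceil KJA,\quad r=\lceil\log(JA)\rceil,\quad\kappa_k=\lceil JM(R_k+\eta/2)\rceil .$$

Stream $k$ encodes its message into $\Gamma$ Reed–Solomon codewords over $\mathbb F_{2^r}$, each of length $JA$ and dimension $\kappa_k$. We call them *columns* $c=0,\dots,\Gamma-1$. All other columns are zero. The symbols of a column are labelled $(j,i)$, with $0\le j<J$ and $0\le i<A$.

The channel uses are divided into *blocks* of length $M$. They are labelled $(j,b,e)$, with $0\le j<J$, $-KJA\le b<\Gamma$ and $1\le e\le r$. In block $(j,b,e)$, stream $k$ forms a string of $A$ bits. Its $i$th bit is the sum modulo two of bit $i$ of the seed and bit $e$ of symbol $(j,i)$ in column

$$c=b+i+kjA. \tag{6}$$

The string is cut into $m$ consecutive pieces of length $M$. Piece $a$ is multiplied by $G_M$ and supplies bit $a$ of $Z_k$ throughout the block.

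Every bit of columns $0,\dots,\Gamma-1$ is used exactly once. The length is $N=rJM(\Gamma+KJA)$, which has the stated order. The rate of stream $k$ is

$$\frac{\kappa_k}{JM}\cdot\frac{\Gamma}{\Gamma+KJA}\ge\frac{R_k+\eta/2}{1+\eta/(2m)}\ge R_k .$$

All blocks use the same seeds, so they are dependent. However, for fixed messages, the inputs *within any one block* are exactly independent and uniform.

### C. Polar code performance

*Proof of Proposition 2.* Take the offsets of Lemma 2. For $k\in D$, assign the time $c+Ad_k$ to column $c$ of stream $k$. The receiver recovers the columns in order of time, breaking ties arbitrarily. By (6), position $i$ of stream $k$ in block $(j,b,e)$ has time $b+i+Ay_k^j$.

Suppose that row $j$ is clear for $k$ and that no error has occurred so far. When the receiver reaches position $i$ of stream $k$ in such a block, it knows the earlier positions of that stream. It also knows all positions of each stream $l\in P(k,j)$, since $y_l^j\le y_k^j-1$.

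Let $W_{k,j,a}$ be the channel whose input is bit $a$ of $Z_k$ and whose output consists of $B$, $Z_{P(k,j)}$ and bits $1,\dots,a-1$ of $Z_k$. All other input bits are averaged out. The receiver has exactly the side information needed for the polar tests of $W_{k,j,a}$ in piece $a$. It performs the tests at the good indices. It treats all other positions, and all rows that are not clear for $k$, as erased.

Whether a position is tested depends only on $(k,j,i)$. Each Reed–Solomon symbol is therefore either read in full or erased. The chain rule gives $\sum_aI(W_{k,j,a})=I(Z_k;B|Z_{P(k,j)})$, and $mC_0M^{-1/12}\le\eta/4$ if $C_1$ is large. By Proposition 1 and Lemma 2, the number of symbols read in each column is at least

$$M\big[J(R_k+\eta)-2Km-J\eta/4\big]\ge JM(R_k+\eta/2).$$

This number is an integer, so it is at least $\kappa_k$, and the column is determined.

Decoding thus succeeds if all tests give the correct outcome. Apply (F2) to the projectors selected by the transmitted bits, and average over the seeds. Each term involves one block, whose inputs are uniform, so it is at most $M^{-4}/2$ by (F1). There are at most $KmN$ tests. The error is at most

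$$2KmNM^{-4}=O(K^4m^5\eta^{-3}M^{-2}\log M)=O(M^{-19/12}\log M),$$

which is at most $1/M$ if $C_1$ is large. ∎

## V. Deterministic polar codes for networks

We now return to a fixed design. From here on, constants may depend on the design, but never on the receiver. The seeds will become part of the messages and will be sent in a preamble.

**Lemma 3.** *For every $t\ge1$ there is an explicit deterministic code of length $O(t)$ that carries $t$ bits per stream. Every admissible receiver recovers the bits of the streams in $D$ with error at most $K2^{-t}$, by measuring single channel outputs.*

*Proof.* Fix a letter $0$ in each input alphabet. Let stream $k$ be owned by sender $a$. For $x\in\mathcal X$, let $x'$ be $x$ with coordinate $a$ replaced by $0$. For an admissible receiver with $k\in D$, put

$$\theta=\max_x\tfrac12\|\rho_x-\rho_{x'}\|_1 .$$

Replacing every $\rho_x$ by $\rho_{x'}$ changes the joint state by at most $\theta$ and makes $I(V_k;B|V_{D\setminus\{k\}}Q)$ zero. Before the change this quantity was at least $R_k>0$. By (F3), $\theta\ge\theta_0$ for some $\theta_0>0$ that depends only on the design.

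Encode the $t$ bits of stream $k$ into $t'=O(t)$ bits with the binary code of (F5). For each coded bit and each $x\in\mathcal X$, reserve $h$ channel uses. In these uses the input is $x$ if the bit is $1$ and $x'$ if it is $0$. Only sender $a$ needs to know the bit.

The receiver picks an $x$ attaining $\theta$ and applies the Helstrom measurement to each of the corresponding $h$ outputs. By Hoeffding's inequality, it learns the bit with error at most $\exp(-h\theta_0^2/2)$. Choose the constant $h$ so that this is at most $4^{-1/\tau}$. The errors are independent, so more than $\tau t'$ of them occur with probability at most $2^{t'}4^{-t'}\le2^{-t}$. Treat the $K$ streams one after another. ∎

**Theorem 1.** *For every design and all $\epsilon,\delta\in(0,\frac12]$ there is an explicit $(\epsilon,\delta)$-universal code of length*

$$N=\tilde O\big(\epsilon^{-30}\log(1/\delta)\big),$$

*where $\tilde O$ hides a polynomial in $\log(1/\epsilon)$ and $\log\log(4/\delta)$. The only measurements made by the decoders are polar tests and binary measurements of single channel outputs.*

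*Proof.* We may assume that $\epsilon$ is smaller than any given constant depending on the design.

*Step 1: uniform inputs.* Let $\ell=\lceil C/\epsilon\rceil$ for a large constant $C$. Fix a sequence $q^\ell$ in which each $q$ occurs $\ell p(q)+O(1)$ times. In position $i$, generate $V_k$ as a function of $\lceil C\log(1/\epsilon)\rceil$ uniform bits, by rounding $p(\cdot|q_i)$ to a dyadic distribution.

Regard these $\ell$ uses as one use of a channel with inputs $Z_k\in\{0,1\}^m$, where $m=O(\epsilon^{-1}\log(1/\epsilon))$. By (F3), for large $C$ every admissible receiver satisfies

$$I(Z_S;B^\ell|Z_{D\setminus S})\ge\ell(I_S-\epsilon/8).$$

Since $\ell\ge8/\epsilon$, the rates $\ell(R_k-\epsilon/4)$ satisfy (4) with $\eta=1$. They also lie in $[0,m-1]$.

*Step 2: the inner code.* Put

$$\Lambda=1+\max_kR_k,\qquad t=\lceil\log(1/\delta)\rceil,\qquad\nu=t\lceil4\Lambda/\epsilon\rceil .$$

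Apply Proposition 2 with the least power of two $M\ge\max\{C_1(Km)^{12},\sqrt{\log\nu}\}$. Make each seed part of its stream's message, and send the seeds first using Lemma 3.

The resulting code is deterministic, and its average error is at most $1/M+K2^{-mM}\le2/M$. The preamble takes a fraction $O(1/M)$ of the length, so the rates are at least $R_k-\epsilon/2$. The length is $O(\ell m^4M^2\log M)=\tilde O(\epsilon^{-29})$. Each stream carries at least $\Gamma\kappa_k\ge M^2\ge\log\nu$ bits.

*Step 3: concatenation [27].* View an inner message of stream $k$ as an element of a finite field, which has at least $\nu$ elements. Encode each stream with a Reed–Solomon code of length $\nu$ and dimension $\nu-2t$, and send the symbols with $\nu$ copies of the inner code. The rates are at least $(R_k-\epsilon/2)(1-\epsilon/(2\Lambda))\ge R_k-\epsilon$.

Since $\nu-2t\ge t$, the inner messages of any $t$ copies are independent and uniform. Those copies all fail with probability at most $(2/M)^t$. The outer decoders succeed if fewer than $t$ copies fail. Hence the error is at most

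$$\binom\nu t\Big(\frac2M\Big)^t\le\Big(\frac{2e\nu}{tM}\Big)^t\le2^{-t}\le\delta .$$

The total length is $\nu$ times the inner length. ∎

For a fixed channel and fixed $\epsilon$ we have $M=O(\sqrt{\log N})$. Each polar test then acts on a space of dimension $N^{o(1)}$, so the decoder needs $N^{1+o(1)}$ arbitrary two-qubit gates and polynomial classical time. This is the usual benefit of concatenation. It gives no bound polynomial in $1/\epsilon$.

## VI. Codes of optimal length

The second construction sends blocks of geometrically growing length. The codebook of each block is selected by the messages sent before it.

### A. A packing bound

Bounds of the following kind are due to Sen [5] and Wilde [6]. We include a short proof, which applies the telescoping idea of Colomer and Winter [28] to a Gram matrix.

Let $\rho_\mu$ be states indexed by $\mu\in\mathcal M=\prod_{k\in D}\mathcal M_k$. Write $\mu\sim_S\mu'$ if $\mu$ and $\mu'$ differ exactly in the coordinates in $S$. Given projectors $\Pi_\mu^S$, define

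$$\alpha_S=\frac1{|\mathcal M|}\sum_\mu\operatorname{Tr}(1-\Pi_\mu^S)\rho_\mu,\qquad\beta_S=\frac1{|\mathcal M|}\sum_{\mu\sim_S\mu'}\operatorname{Tr}\Pi_\mu^S\rho_{\mu'} .$$

**Lemma 4.** *Some measurement identifies a uniform $\mu$ with error at most $\sum_{\emptyset\ne S\subseteq D}(2^{|S|}\sqrt{\alpha_S}+\sqrt{\beta_S})$.*

*Proof.* Let $a_\mu=\sqrt{\rho_\mu/|\mathcal M|}$, and let $\mathbf a$ be the block row with entries $a_\mu$. Both $G=\mathbf a^\dagger\mathbf a$ and its block diagonal part $G_0$ are density matrices. Their fidelity $\varphi=\|\mathbf a\sqrt{G_0}\|_1$ is the trace norm of the row $(a_\mu^2)$. Hence $\varphi=\sum_\mu\operatorname{Tr}C_\mu a_\mu^2$ for some operators with $\sum_\mu C_\mu^\dagger C_\mu\le1$. By Cauchy–Schwarz,

$$\varphi^2\le\sum_\mu\operatorname{Tr}C_\mu^\dagger C_\mu a_\mu^2 ,$$

which is the generalized Holevo–Curlander bound [29]. By (F1), the measurement $\{C_\mu^\dagger C_\mu\}$, completed by a failure outcome, has error at most $1-\varphi^2\le\|G-G_0\|_1$.

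Let $\mathcal D_k$ dephase the $k$th message index, and put

$$\mathcal P_S=\prod_{k\in S}(\mathrm{id}-\mathcal D_k)\prod_{k\in D\setminus S}\mathcal D_k .$$

This map keeps exactly the blocks with $\mu\sim_S\mu'$, and it increases the trace norm by a factor of at most $2^{|S|}$. Also, $G-G_0=\sum_{S\ne\emptyset}\mathcal P_S(G)$.

For each $S$, write $G=G'+G''$, with blocks $a_\mu(1-\Pi_\mu^S)a_{\mu'}$ and $a_\mu\Pi_\mu^Sa_{\mu'}$ respectively. The inequality $\|XY\|_1\le\|X\|_2\|Y\|_2$ gives $\|G'\|_1\le\sqrt{\alpha_S}$. Moreover, $\mathcal P_S(G'')=\sqrt{G_0}\,Y$, where $Y$ has blocks $\Pi_\mu^Sa_{\mu'}$ for $\mu\sim_S\mu'$ and zero elsewhere. Thus $\|\mathcal P_S(G'')\|_1\le\|Y\|_2=\sqrt{\beta_S}$. The triangle inequality completes the proof. ∎

### B. One block

**Proposition 3.** *For every design there are positive integers $c,c'$ with the following property. Let $\lambda\ge1$, $n\ge c'\lambda$ and $\log n\le\lambda$. There are explicit encoders of length $n$, with seeds of at most $cn$ bits and messages of*

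$$L_k=\lfloor nR_k-c\sqrt{n\lambda}\rfloor\ge nR_k/2$$

*bits, such that every admissible receiver knowing the seeds of the streams in $D$ decodes with error at most $2^{-\lambda}$. The error is averaged over independent uniform seeds and messages. The decoder makes one binary projective measurement per message bit.*

*Proof.* The implied constants in this proof do not depend on $c$ or $c'$.

*Encoding.* Fix $q^n$ in which each $q$ occurs $np(q)+O(1)$ times. For each $k$, prescribe counts $np(q)p(v|q)+O(1)$ for the pairs $(q,v)$, consistent with $q^n$. Symbols and pairs of probability zero get count zero. Let $\mathcal T_k$ be the set of sequences $v^n$ with these counts. Under $p_k^n=\prod_ip(\cdot|q_i)$, its elements are equally likely, and by Stirling's formula their total probability is $n^{-O(1)}$.

Let $w=n\lceil\log\max_k|\mathcal V_k|\rceil$. The seed of stream $k$ is a pair $(\xi_k,\zeta_k)\in\mathbb F_{2^w}^2$. Pad the message $\mu_k$ to $w$ bits and compute $\xi_k\mu_k+\zeta_k$. Read the result as an integer modulo $|\mathcal T_k|$, and send the element of $\mathcal T_k$ with that lexicographic rank. This takes polynomial time.

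For uniform seeds, the codewords of a stream are pairwise independent. Each takes any given value with probability at most $2/|\mathcal T_k|$. Its distribution is therefore bounded pointwise by $n^{O(1)}p_k^n$.

*Tests.* For $E\subseteq D$, let $\sigma_{v_E}$ be the product output state obtained when the streams in $E$ send the sequences $v_E$ and every other stream $k$ is drawn from $p_k^n$. Fix the seeds of the streams in $D$. Let $v_D$ be the codewords of the messages $\mu$, and let $\rho_\mu$ be the actual output, averaged over the streams outside $D$. Then $\rho_\mu\le n^{O(1)}\sigma_{v_D}$. Choose

$$\Pi_\mu^S=\{\sigma_{v_D}\ge2^{L(S)}\sigma_{v_{D\setminus S}}\}.$$

Every term of $\alpha_S$ and $\beta_S$ is nonnegative and involves at most two codewords per stream. When averaging over the seeds, we may therefore draw these codewords independently from $p_k^n$, at the cost of a factor $n^{O(1)}$. Each $\mu$ has at most $2^{L(S)}$ neighbors $\mu'\sim_S\mu$. So (F4) gives

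$$\mathbb E(\alpha_S+\beta_S)\le n^{O(1)}\,2^{sL(S)}\,\mathbb E\operatorname{Tr}\sigma_{v_D}^{1-s}\sigma_{v_{D\setminus S}}^{s}. \tag{7}$$

*A bound independent of the dimension.* The last expectation factors over the $n$ letters. Consider one letter, with time-sharing value $q$. Let $\rho=\sum_ix_i|e_i\rangle\langle e_i|$ and $\sigma=\sum_jy_j|f_j\rangle\langle f_j|$ be its output states given $v_D$ and given $v_{D\setminus S}$. Following [30], draw $v_D$, then draw $(i,j)$ with probability $x_i|\langle e_i|f_j\rangle|^2$, and set $\Xi=\ln(x_i/y_j)$. The factor of this letter is $\mathbb Ee^{-s\Xi}$, and

$$\mathbb E\,\Xi=(\ln2)\,I(V_S;B|V_{D\setminus S},Q=q).$$

Clearly $\mathbb Ee^{-\Xi}\le1$. Since $p(v_S|q)\rho\le\sigma$, we also have $\mathbb Ee^{\Xi}=\mathbb E\operatorname{Tr}\rho^2\sigma^{-1}\le|\mathcal V_S|$. For $0\le s\le\frac12$, Taylor's theorem gives $e^{-s\Xi}\le1-s\Xi+4s^2e^{|\Xi|}$. Hence

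$$\mathbb Ee^{-s\Xi}\le\exp\big(-s\,\mathbb E\,\Xi+4(1+|\mathcal V_S|)s^2\big).$$

The right side of (7) is thus at most $n^{O(1)}2^{s(L(S)-nI_S)+O(ns^2)}$. For nonempty $S$, (1) gives $L(S)\le nI_S-c\sqrt{n\lambda}$. Taking $s=\sqrt{\lambda/n}$ and using $\log n\le\lambda$, we obtain

$$\mathbb E(\alpha_S+\beta_S)\le2^{-c\lambda+O(\lambda)}.$$

By Jensen's inequality, the measurement of Lemma 4 has average error at most $2^{-c\lambda/2+O(\lambda)}$.

*Successive cancellation.* List the $O(n)$ message bits of the streams in $D$ in any order. Decode each with its Helstrom measurement, conditioned on the earlier bits and averaged over the later ones. Given the correct earlier bits, this measurement is optimal, so on average it errs no more often than that of Lemma 4. By (F2), the total error is at most $O(n)2^{-c\lambda/2+O(\lambda)}$.

Choose $c$ so that this is at most $2^{-\lambda}$ and $cn\ge2w$. Then choose $c'$ so that $s\le\frac12$ and $L_k\ge nR_k/2$. ∎

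Unlike polar tests, these measurements depend on the codebooks of all decoded streams, and their analysis passes through a simultaneous decoder.

### C. Using earlier messages as seeds

A seed is now about as long as its block, so sending it separately would cost a constant fraction of the rate. We use earlier message bits instead.

**Theorem 2.** *For every design and all $0<\delta\le\epsilon\le\frac12$ there is an explicit $(\epsilon,\delta)$-universal code of length*

$$N=O\big(\epsilon^{-2}\log(1/\delta)\big).$$

*After the preamble, each decoder recovers the message bits successively, with one binary projective measurement per bit.*

*Proof.* Let $\lambda=\lceil C_3\log(1/\delta)\rceil$, with $C_3$ chosen at the end. Put

$$n_0=c'\lambda,\qquad\gamma=\min\Big\{1,\frac{\min_kR_k}{2c}\Big\},\qquad n_j=\lfloor n_0+\gamma N_{j-1}\rfloor\quad(j\ge1),$$

where $N_j=n_0+\dots+n_j$ and $N_{-1}=0$. For $j\ge1$,

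$$(1+\gamma)N_{j-1}\le N_j\le3N_{j-1}. \tag{8}$$

Let $J$ be the first index with $N_J\ge C_2\epsilon^{-2}\lambda$, where $C_2\ge c'$. Then $N_J\le3C_2\epsilon^{-2}\lambda$.

Each stream first sends $cn_0$ message bits using Lemma 3. It then sends blocks $0,\dots,J$ of lengths $n_j$ using Proposition 3, with fresh message bits in each. Its seed in block $j$ is an initial segment of its own earlier message bits. There are enough of these, since it has already sent at least

$$cn_0+R_kN_{j-1}/2\ge cn_j$$

bits. The encoders are therefore deterministic and explicit.

The total length is $N_J+O(\lambda)$. By (8), $\sum_j\sqrt{n_j}\le\sum_j\sqrt{N_j}=O(\sqrt{N_J})$. Stream $k$ thus has rate $R_k-O(\sqrt{\lambda/N_J})$, with an implied constant independent of $C_2$ and $C_3$. For large $C_2$ this is at least $R_k-\epsilon$.

Since $\delta\le\epsilon$, we can now choose $C_3\ge2$ so that $\log(N_J+K)\le\lambda/2$. In particular, every block meets the hypotheses of Proposition 3.

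The receiver decodes the blocks in order and takes the seeds from its earlier estimates. If its first error is in block $j$, it has decoded that block wrongly using the true seeds. Those seeds are uniform, independent across streams, and independent of the messages of block $j$. Earlier measurements act on other systems. So the event has probability at most $2^{-\lambda}$. The preamble fails with probability at most $K2^{-\lambda}$. The total error is at most

$$(K+J+1)2^{-\lambda}\le2^{-\lambda/2}\le\delta. \qquad ∎$$

The order of the length cannot be improved in general, even by a code built for one known channel. Take a sender with a single uniform binary stream of rate $1/2$. A receiver that sees this stream through an erasure channel with erasure probability $1/2$ is admissible. If at most $N(\frac12-\epsilon)-1$ symbols survive, it errs with probability at least $1/2$. For $\epsilon\le1/8$ and $N\ge8$, the standard lower bound on binomial tails gives $\delta\ge2^{-O(\epsilon^2N+1)}$. For $N<8$ the same bound follows by erasing every symbol. Hence $N=\Omega(\epsilon^{-2}\log(1/\delta))$ for all small $\epsilon$ and $\delta$.

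## VII. The compound MAC and the interference channel

### A. Compound MAC

Let $\mathcal W$ be any family of $K$-sender cq-MACs with common finite input alphabets. The family may be infinite, and its output dimensions may be unbounded. The receiver is told which channel is in use, and the senders are not.

**Corollary 1.** *For deterministic codes and average error, the capacity region of $\mathcal W$ is the closure of the union, over all $p(q)\prod_kp(x_k|q)$, of the nonnegative rate tuples satisfying*

$$R(S)\le\inf_{W\in\mathcal W}I(X_S;B|X_{S^c}Q)\qquad\text{for all }S\subseteq\{1,\dots,K\}.$$

*It is achieved by the explicit codes of either theorem.*

*Proof.* For achievability take $V_k=X_k$. Every member of $\mathcal W$, with $D=\{1,\dots,K\}$, is admissible.

The converse is the usual one [31]. Given a code of length $N$ with error at most $\delta$ on every channel, let $Q$ be a uniform position and $X_k$ the letter sent there by sender $k$. These letters are independent given $Q$, and their distribution does not depend on the channel. Fano's inequality, the Holevo bound and subadditivity give

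$$(1-\delta)L(S)\le1+N\,I(X_S;B|X_{S^c}Q)$$

for every channel and every $S$. So the tuple with entries $\max\{0,((1-\delta)L_k-1)/N\}$ lies in the stated union. Let $N\to\infty$ and $\delta\to0$. ∎

### B. Interference channel

Consider a cq interference channel $(x_1,x_2)\mapsto\rho_{x_1,x_2}^{B_1B_2}$. A Han–Kobayashi design has four streams. Sender 1 owns a private stream $V_1$ and a common stream $V_3$. Sender 2 owns a private stream $V_2$ and a common stream $V_4$. The fourteen Han–Kobayashi inequalities [2], [3] say precisely that (1) holds for $B_1$ with $D=\{1,3,4\}$ and for $B_2$ with $D=\{2,3,4\}$. The Han–Kobayashi region is the closure of the set of resulting pairs $(R_1+R_3,R_2+R_4)$.

**Corollary 2.** *Fix a Han–Kobayashi design and $\epsilon,\delta\in(0,\frac12]$. There is one explicit pair of deterministic encoders, with rates at least*

$$(R_1+R_3-\epsilon,\;R_2+R_4-\epsilon),$$

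*that has average error at most $\delta$ on every cq interference channel on which the design satisfies the Han–Kobayashi inequalities, provided each receiver knows its own channel. The length can be taken to be*

1. *$\tilde O(\epsilon^{-30}\log(1/\delta))$, with decoders whose only measurements are polar tests and single-output measurements; or*
2. *$O(\epsilon^{-2}\log(1/\delta))$ if $\delta\le\epsilon$, with the decoders of Theorem 2.*

*The constants depend only on the design.*

*Proof.* Apply Theorem 1 or Theorem 2 with parameters $\epsilon/2$ and $\delta/2$. Both receivers are admissible. They measure different systems, so the union bound applies to their errors. ∎

Letting $\epsilon$ and $\delta$ tend to zero in part 1, and varying the design, recovers the main result of [1].

## VIII. Conclusion

For fixed input distributions and rates, one explicit deterministic codebook serves every informed cq receiver that satisfies the multiple access inequalities, whatever its dimension. With Arıkan's transform and single-user measurements, a length polynomial in the inverse gap suffices. With measurements that depend on the codebooks, the length has the optimal order when $\delta\le\epsilon$.

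Three questions remain. The first is whether the optimal length is compatible with decoding circuits of size polynomial in $1/\epsilon$. The second concerns the number of senders: the length in Proposition 2 is polynomial in $K$, but the preamble that removes the seeds runs through all input tuples, and is therefore exponential in the number of senders. The third is how far the exponent $30$ and the very large constants in Theorem 1 can be lowered, as we have not tried to optimize them.
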